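# Locating the Source of Diffusion on a Tree by Holding the Noise Fixed

Claude

*Autonomous unpublished manuscript*

Why is a linear rule optimal for locating the source of a diffusion on a tree? Pinto, Thiran and Vetterli obtained such a rule for Gaussian delays and sparse observers. We give a short proof of their theorem from a single identity. The diffusions from all candidate sources can be built from one random potential on the tree, and a change of source then merely translates the observation. No covariance depending on the source is ever computed. The same potential evaluates the estimator in $O(N)$ operations on a tree with $N$ nodes, however many observers there are. It also gives an explicit error exponent for repeated cascades.

---

A pollutant in a river system, or a message in a communication network, is usually noticed only at a few monitored sites. Its origin must then be inferred from the times at which it reaches them. Each candidate origin sends the signal along different routes, so each appears to need its own model of the fluctuations in these times. In this letter we show that, on a tree, one model of the fluctuations serves all candidates.

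Source estimation from a snapshot of the infected nodes was studied by Shah and Zaman [1]. Pinto, Thiran and Vetterli [2] introduced the problem with sparse observers and found the optimal estimator for trees. Later work reduced its cost on general graphs by discarding late observers [3], allowed unknown delay parameters [4], and treated sufficiency and identifiability for non-Gaussian delays [5]. In [2,4,5], arrival times are expanded along paths that start at the candidate source. We instead borrow from Felsenstein's Brownian model of evolution [6], in which differences between leaves have a law that does not depend on the root. This is a form of his *pulley principle* [7]. The theorem below is due to [2], and our contribution is its proof by this device.

We begin with the model of [2]. Let $\mathcal T$ be a known tree with $N$ nodes, and let $\mathcal P(u,v)$ be the set of edges on the path from $u$ to $v$. A uniformly random *source* $s^*$ starts a diffusion at an unknown time $t^*$. The information moves away from $s^*$. The edge delays are independent $\mathcal N(\mu,\sigma^2)$ variables, with $\mu,\sigma>0$ known. A known nonempty set $O$ of *observers* record when the information arrives and which neighbour sent it. An observer that is itself the source knows this, and is returned as the estimate.

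Otherwise, the *active subtree* $\mathcal T_{\rm a}$ is the component of $\mathcal T\setminus O$ that contains $s^*$. The *active observers* $o_1,\dots,o_{K_{\rm a}}$ are those adjacent to it, listed in an order fixed in advance. Since $\mathcal T$ has no cycles, they are leaves of the tree they form together with $\mathcal T_{\rm a}$. Each hears from its unique neighbour in $\mathcal T_{\rm a}$, so the directions reveal $\mathcal T_{\rm a}$ and nothing more. The remaining data are their arrival times $t_1,\dots,t_{K_{\rm a}}$.

The aim is to maximize $P_{\rm loc}=\mathbf P(\hat s=s^*)$. Because $t^*$ is unknown, we work with time differences, as in [2]. That is, estimators are *shift-invariant*: they do not change when a constant is added to all times. Section S3 shows that dropping this requirement cannot improve the worst case over $t^*$, and that reports from inactive observers cannot help.

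*Proposition 1 (Optimal Estimator on a Tree [2]):* On every tree, $P_{\rm loc}$ is maximized by

$$
\hat s=\operatorname*{argmax}_{s\in\mathcal T_{\rm a}}S_s(\mathbf d),\qquad
S_s(\mathbf d)=\boldsymbol\mu_s^{\rm T}\boldsymbol\Lambda^{-1}\Big(\mathbf d-\tfrac12\boldsymbol\mu_s\Big), \tag{1}
$$

where, for $1\le k,i\le K_{\rm a}-1$,

$$
[\mathbf d]_k=t_{k+1}-t_1, \tag{2}
$$

$$
[\boldsymbol\mu_s]_k=\mu\big(|\mathcal P(s,o_{k+1})|-|\mathcal P(s,o_1)|\big), \tag{3}
$$

$$
[\boldsymbol\Lambda]_{k,i}=\sigma^2\,|\mathcal P(o_1,o_{k+1})\cap\mathcal P(o_1,o_{i+1})|. \tag{4}
$$

Ties are broken by any fixed ordering of the nodes. If $K_{\rm a}=1$, the vectors are empty and all scores are zero. Equation (3) of the arXiv version of [2] prints $t_{k+1}-t_k$. This is a misprint: the mean and covariance given there, and the later display of $d_k$, all refer to $t_{k+1}-t_1$.

The idea is to let the noise on an edge change sign when the edge is crossed in the opposite direction. This leaves the model unchanged, since the noise is symmetric and a diffusion crosses each edge in only one direction. The noise is then the gradient of a potential $W$, and the information from $s$ reaches $v$ at time

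$$
t(v)=t^*+\mu|\mathcal P(s,v)|+W(v)-W(s). \tag{5}
$$

The only random term involving the source is $W(s)$. It is common to all observers, so it cancels together with $t^*$. Section S1 gives the complete proof.

To see what this saves, expand the arrival times from the source, as in [2,4]. With $G_s(j,l)=|\mathcal P(s,o_j)\cap\mathcal P(s,o_l)|$, the covariance of $d_k$ and $d_i$ becomes

$$
\sigma^2\big[G_s(k+1,i+1)-G_s(k+1,1)-G_s(1,i+1)+G_s(1,1)\big].
$$

The substance of Proposition 1 is that this equals (4) wherever $s$ lies. That is why (1) contains no determinant and no term quadratic in $\mathbf d$. Verifying it directly takes an identity for path overlaps, or an account of which edges cancel and with what signs. Equation (5) removes this step, because the noise vector is the same random variable for every source. The final Bayes step is standard, and we claim no improvement there. Our comparison is with the expansion displayed in [2] and the treatments in [4,5], as we did not have access to the Supplemental Material of [2].

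The potential also explains why the estimator is cheap to compute. Linear complexity is stated in [2], although a literal evaluation of (1) inverts a matrix of order $K_{\rm a}-1$. Section S2 replaces the inversion by two scalar sweeps of the tree, for a total of $O(N)$ operations with an absolute constant.

We next let the source emit $C$ independent cascades, each with its own unknown start time. Estimators are now shift-invariant in each cascade. Write $P_{\max}$ for the best localization probability when every delay equals $\mu$. The second result of [2] then holds with explicit constants.

*Proposition 2 (Repeated Cascades):* On a tree of diameter $D\ge1$, the optimal estimator satisfies

$$
0\le P_{\max}-P_{\rm loc}\le N\exp\Big(-\frac{\mu^2C}{2\sigma^2D}\Big).
$$

The proof is in Sec. S4.

In summary, locating a source on a tree amounts to recognizing one of finitely many known vectors in additive noise. This reduction needs only independent delays that are symmetric about their mean. Gaussianity is what makes the resulting rule linear. The argument does not extend to graphs with cycles, where the direction in which an edge is crossed depends on the delays.

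---

[1] D. Shah and T. Zaman, IEEE Trans. Inf. Theory **57**, 5163 (2011).

[2] P. C. Pinto, P. Thiran, and M. Vetterli, Phys. Rev. Lett. **109**, 068702 (2012); arXiv:1208.2534.

[3] R. Paluch, X. Lu, K. Suchecki, B. K. Szymański, and J. A. Hołyst, Sci. Rep. **8**, 2508 (2018).

[4] W. Tang, F. Ji, and W. P. Tay, *Estimating Infection Sources in Networks Using Partial Timestamps*, arXiv:1711.01537.

[5] K. O'Connor, J. M. Jess, D. Costello, and M. E. Lladser, *Observer-Based Source Localization in Tree Infection Networks via Laplace Transforms*, arXiv:2510.09828.

[6] J. Felsenstein, Am. J. Hum. Genet. **25**, 471 (1973).

[7] J. Felsenstein, J. Mol. Evol. **17**, 368 (1981).

[8] H. E. Rauch, F. Tung, and C. T. Striebel, AIAA J. **3**, 1445 (1965); K. C. Chou, A. S. Willsky, and A. Benveniste, IEEE Trans. Autom. Control **39**, 464 (1994).

[9] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed. (Springer, 2005), Chap. 8.

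---

## Supplemental Material

Section S1 is the whole proof of Proposition 1. It uses neither the later sections nor any of the references.

### S1. Proof of Proposition 1

Condition on $\mathcal T_{\rm a}$. The source is then uniform on $\mathcal T_{\rm a}$. A shift-invariant estimator is a function $\psi(\mathbf d)$, which we may assume takes values in $\mathcal T_{\rm a}$.

Give the edges independent variables $z_e\sim\mathcal N(0,\sigma^2)$, independent of the source, and put

$$
W(v)=\sum_{e\in\mathcal P(o_1,v)}z_e .
$$

Let crossing an edge from $u$ to $v$ take time $\mu+W(v)-W(u)$. This equals $\mu\pm z_{uv}$, with a sign fixed by the source. For each source $s$ the delays are therefore independent $\mathcal N(\mu,\sigma^2)$ variables, as the model requires. Their sum along the path from $s$ to $v$ telescopes, giving (5). Since $W(o_1)=0$, taking differences yields

$$
\mathbf d=\boldsymbol\mu_s+\mathbf w,\qquad w_k=W(o_{k+1}). \tag{6}
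$$

The vector $\mathbf w$ is centered Gaussian. Its covariance is (4), because each $z_e$ common to $w_k$ and $w_i$ contributes $\sigma^2$. This covariance is nonsingular, because the edge ending at the leaf $o_{k+1}$ occurs in $w_k$ and in no other coordinate.

The density $\varphi(\mathbf x)\propto\exp(-\frac12\mathbf x^{\rm T}\boldsymbol\Lambda^{-1}\mathbf x)$ of $\mathbf w$ satisfies $\varphi(\mathbf x-\boldsymbol\mu_s)=\varphi(\mathbf x)e^{S_s(\mathbf x)}$. By (6), the estimator $\psi$ is correct with probability

$$
\frac1{|\mathcal T_{\rm a}|}\sum_{s\in\mathcal T_{\rm a}}\int_{\{\psi=s\}}\varphi(\mathbf x-\boldsymbol\mu_s)\,d\mathbf x
=\frac1{|\mathcal T_{\rm a}|}\int\varphi(\mathbf x)\,e^{S_{\psi(\mathbf x)}(\mathbf x)}\,d\mathbf x .
$$

The rule (1) maximizes the last integrand at every $\mathbf x$. A randomized estimator is a mixture of deterministic ones, so it does no better. ∎

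### S2. Complexity of the Estimator

*The score in terms of the potential.* Write $\ell(v)=|\mathcal P(o_1,v)|$. For any nodes $s$ and $v$,

$$
|\mathcal P(s,v)|=\ell(s)+\ell(v)-2\,|\mathcal P(o_1,s)\cap\mathcal P(o_1,v)|.
$$

Hence (3) can be written as

$$
\boldsymbol\mu_s=\mathbf m-\frac{2\mu}{\sigma^2}\,\mathbf c_s,\qquad
m_k=\mu\,\ell(o_{k+1}),\qquad \mathbf c_s=\operatorname{Cov}(\mathbf w,W(s)). \tag{7}
$$

Fix the observed value of $\mathbf d$ and put $\mathbf y=\mathbf d-\mathbf m$. Let $g(s)$ and $\sigma^2R(s)$ be the mean and variance of $W(s)$ given $\mathbf w=\mathbf y$. The formulas for conditioning a Gaussian vector give

$$
g(s)=\mathbf c_s^{\rm T}\boldsymbol\Lambda^{-1}\mathbf y,\qquad
\sigma^2R(s)=\sigma^2\ell(s)-\mathbf c_s^{\rm T}\boldsymbol\Lambda^{-1}\mathbf c_s .
$$

Substituting (7) into (1), we find

$$
S_s(\mathbf d)=\mathbf m^{\rm T}\boldsymbol\Lambda^{-1}\big(\mathbf d-\tfrac12\mathbf m\big)-\frac{2\mu}{\sigma^2}\big[g(s)+\mu\ell(s)-\mu R(s)\big].
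$$

The first term does not depend on $s$, so

$$
\hat s=\operatorname*{argmin}_{s\in\mathcal T_{\rm a}}\big[g(s)+\mu\ell(s)-\mu R(s)\big]. \tag{8}
$$

*Two sweeps.* We compute $g$ and $R$ by Gaussian smoothing on a tree [8], and include the derivation. Root the tree formed by $\mathcal T_{\rm a}$ and the active observers at $o_1$. For $v\in\mathcal T_{\rm a}$, let $p(v)$ be its parent and $\operatorname{ch}(v)$ its set of children in $\mathcal T_{\rm a}$. Working towards the root, set

$$
\alpha_v=\deg v-\sum_{u\in\operatorname{ch}(v)}\frac1{\alpha_u},\qquad
\beta_v=\sum_{k:\ o_{k+1}\text{ adjacent to }v}y_k+\sum_{u\in\operatorname{ch}(v)}\frac{\beta_u}{\alpha_u}. \tag{9}
$$

Since $\deg v\ge|\operatorname{ch}(v)|+1$, induction gives $\alpha_v\ge1$.

Given $\mathbf w=\mathbf y$, the values $x_v=W(v)$ for $v\in\mathcal T_{\rm a}$ have density proportional to $e^{-Q/(2\sigma^2)}$. Here $Q=\sum_{uv}(x_u-x_v)^2$ is summed over the edges of the rooted tree, with $x_{o_1}=0$ and $x_{o_{k+1}}=y_k$. Comparing the coefficients of $x_v^2$, $x_vx_{p(v)}$ and $x_v$ using (9) shows that

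$$
Q=\sum_{v\in\mathcal T_{\rm a}}\alpha_v\eta_v^2+\text{const},\qquad
\eta_v=x_v-\frac{\beta_v+x_{p(v)}}{\alpha_v}.
$$

The map $x\mapsto\eta$ is triangular with unit diagonal. The $\eta_v$ are therefore independent $\mathcal N(0,\sigma^2/\alpha_v)$ variables. Moreover, $x_{p(v)}$ depends only on the $\eta_u$ at proper ancestors $u$ of $v$. Starting from $g(o_1)=R(o_1)=0$ and working away from the root, we obtain

$$
g(v)=\frac{\beta_v+g(p(v))}{\alpha_v},\qquad
R(v)=\frac1{\alpha_v}+\frac{R(p(v))}{\alpha_v^2}. \tag{10}
$$

Finding $\mathcal T_{\rm a}$ and $\ell$, running (9) and (10), and taking the minimum in (8) each require a bounded number of arithmetic operations and comparisons per edge. The total is $O(N)$. ∎

### S3. Inactive Observers and the Unknown Start Time

Suppose that observers relay the information and the inactive ones also report. Their directions are the same for all sources in $\mathcal T_{\rm a}$. The directions still identify $\mathcal T_{\rm a}$, as the only component of $\mathcal T\setminus O$ from which all adjacent observers hear.

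An inactive observer is reached through a unique active observer $o_k$. Its time is $t_k$ plus a sum of delays on edges beyond $o_k$. Given $\mathcal T_{\rm a}$, the family of these sums is independent of $(s^*,t_1,\dots,t_{K_{\rm a}})$. Using it amounts to randomizing the estimator, which does not help by Sec. S1. A related sufficiency result, without directions, is Theorem 2.3 of [5].

Now let $\psi$ be any estimator, shift-invariant or not, and let $P_\psi(t)$ be its success probability when $t^*=t$. Let $\hat P$ be the success probability of (1), which does not depend on $t^*$. We show that

$$
\inf_tP_\psi(t)\le\hat P,
$$

using the averaging argument of Hunt and Stein [9].

First condition both probabilities on $\mathcal T_{\rm a}$. Let $\tau=t_1-t^*$ be the travel time to $o_1$. Let $f(t)$ be the indicator that $\psi$ is correct after all times are shifted so that $o_1$ reads $t$. For fixed $t$ this procedure is shift-invariant, so $\mathbf Ef(t)\le\hat P$. Also $P_\psi(t)=\mathbf Ef(t+\tau)$. Since $0\le f\le1$,

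$$
\frac1T\int_0^TP_\psi(t)\,dt
\le\frac1T\,\mathbf E\Big[\int_0^Tf(t)\,dt+|\tau|\Big]
\le\hat P+\frac{\mathbf E|\tau|}{T}.
$$

Now average over $\mathcal T_{\rm a}$ and over the cases in which the source is an observer, where $\hat s$ is always correct. Letting $T\to\infty$ proves the claim. ∎

### S4. Proof of Proposition 2

By Sec. S1, the likelihood of $s$ given $C$ cascades is proportional to $\exp(CS_s(\bar{\mathbf d}))$, where $\bar{\mathbf d}$ is the average of their delay vectors. The optimal estimator is therefore (1) applied to $\bar{\mathbf d}$. When the source is $s$, we have $\bar{\mathbf d}=\boldsymbol\mu_s+\bar{\mathbf w}$ with $\bar{\mathbf w}\sim\mathcal N(0,\boldsymbol\Lambda/C)$.

Call two nodes *equivalent* if they have the same active subtree and the same vector (3). Each observer forms its own class. With deterministic delays the data reveal exactly the class of the source, so $P_{\max}=M/N$, where $M$ is the number of classes. With random delays, equivalent nodes have equal scores. The estimator can thus return only the first node of a class in the tie-breaking order, and $P_{\rm loc}\le M/N$.

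Suppose the source $s$ is the first node of its class and is not an observer. An error requires $S_r\ge S_s$ for some $r\in\mathcal T_{\rm a}$ with $\boldsymbol\delta=\boldsymbol\mu_r-\boldsymbol\mu_s\ne0$. Put $\Delta^2=\boldsymbol\delta^{\rm T}\boldsymbol\Lambda^{-1}\boldsymbol\delta$. Then

$$
S_r-S_s=\boldsymbol\delta^{\rm T}\boldsymbol\Lambda^{-1}\bar{\mathbf w}-\tfrac12\Delta^2\sim\mathcal N\big(-\tfrac12\Delta^2,\ \Delta^2/C\big).
$$

By the Gaussian tail bound, this is nonnegative with probability at most $e^{-C\Delta^2/8}$.

By (7), each coordinate of $\boldsymbol\delta$ is an integer multiple of $2\mu$. For a nonzero coordinate $\delta_k$, the Cauchy–Schwarz inequality gives

$$
4\mu^2\le\delta_k^2\le[\boldsymbol\Lambda]_{k,k}\,\Delta^2\le\sigma^2D\,\Delta^2 .
$$

A union bound over $r$ shows that each of the $M$ first nodes, when it is the source, is missed with probability at most $Ne^{-\mu^2C/(2\sigma^2D)}$. Their total prior probability is $M/N=P_{\max}\le1$, and the proposition follows. ∎
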